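\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Cb}{\mathscr{C}}
\newcommand{\Db}{\mathscr{D}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Nb}{\mathscr{N}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Dia}{\lozenge}

\begin{document}

\title{Base-extension Semantics for Modal Logic without a Primitive Modal Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Base-extension Semantics without a Primitive Modal Relation}
\institute{}
\maketitle

\begin{abstract}
Base-extension semantics explains the logical constants by derivability in bases of atomic rules. Its modal versions also use a relation between bases, or labels. We ask whether the bases alone can determine necessity. We keep the classical clauses, assume monotonicity, the theorems of $K$, and necessitation, and call a semantics \emph{intrinsic} if it is invariant under renaming atoms. Over production rules, the valid formulas of an intrinsic semantics are closed under substitution only if they include $p\to\square p$. If a semantics is measured by its valid schemes instead, then exactly fourteen of the fifteen logics of the modal cube have an intrinsic semantics. The exception is $K4$. We classify the intrinsic semantics that satisfy a compactness condition, and show that the logics of the cube they yield are exactly $KDB$, $KTB$, $KD45$, and $S5$. Finally, we allow atomic rules with multiple conclusions and strict subproofs. This gives one intrinsic semantics, without labels, whose valid formulas are the theorems of $K$ and in which every normal modal logic is determined by a class of bases read off from its axioms.
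\keywords{Modal logic \and Proof-theoretic semantics \and Base-extension semantics}
\end{abstract}

\section{Introduction}

Proof-theoretic semantics seeks to account for meaning through inference. In base-extension semantics (B-eS), the starting point is a \emph{base}: a set of rules that mention only atoms. A base supports an atom when it derives it, and further clauses extend support to compound formulas. With production rules this yields classical logic \cite{Makinson2014,Sandqvist2009}, and with rules that discharge assumptions it yields intuitionistic logic \cite{Sandqvist2015}. In both cases the base is the only parameter.

For modal logic, further structure has been used. Eckhardt and Pym \cite{EP} treat $K$, $KT$, $K4$, and $S4$ by evaluating formulas at a base together with a \emph{modal relation} on the set of all bases, and they describe the use of such relations as essential to their formulation.\footnote{We read condition (d) of \cite[Definition 11]{EP} as restricted to consistent bases, and (c) as supplying a maximally-consistent extension. Some strengthening of (c) is needed: if the only links between consistent bases go from the finite bases to $\emptyset$, then $\emptyset$ supports $\neg\neg\square\bot$ but not $\square\bot$. Our proofs do not use the results of \cite{EP}.} With different conditions on the relation they treat $S5$ \cite{EPS5} and public announcements \cite{EPPAL}. Buzoku and Pym \cite{BP} treat intuitionistic modal logics by putting labels and relational assumptions into the bases.

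For an inferentialist it matters whether these devices can be dispensed with, since a relation supplied from outside is a source of meaning other than the rules. This paper addresses that question. To cover all candidate clauses for $\square$ at once, we use invariance, in the spirit of Tarski \cite{Tarski1986}. A clause that speaks only of rules, derivability, and inclusion, and mentions no particular atom, gives a support relation that commutes with renamings of the atoms. We call such a support relation \emph{intrinsic}.

Sections \ref{sec:bes} and \ref{sec:kripke} set up the framework over production rules, the rules used in \cite{EP}. Throughout, support is monotone, obeys the classical clauses, validates $K$, and admits necessitation. In Section \ref{sec:K4}, we show that intrinsic validity is closed under substitution only if $p\to\square p$ is valid. We therefore take the \emph{logic} of a semantics to consist of its valid schemes. Even in this weaker sense, no intrinsic semantics and no choice of a class of bases gives $K4$.

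In Section \ref{sec:finitary}, we classify the intrinsic semantics that share the compactness of the classical one. Each says that a formula is necessary when it survives all changes to the atoms within certain numerical limits. Within the modal cube, these semantics give exactly $KDB$, $KTB$, $KD45$, and $S5$. So they miss all four logics of \cite{EP} and reach two of the euclidean logics left open there. In Section \ref{sec:rest}, we drop compactness and obtain every logic of the cube other than $K4$.

In Section \ref{sec:fitch}, we show that the obstruction lies in the form of the atomic rules. With multiple conclusions and rules for Fitch's strict subproofs \cite{Fitch1952}, a single intrinsic clause for $\square$ serves for every normal modal logic, Kripke-incomplete ones included. The logics differ only in which bases are considered, and no passage to schemes is needed.

Some earlier work is close to ours. The $S5$ case of Section \ref{sec:finitary} is Carnap's logical necessity \cite{Carnap1946}, whose valid schemes are known to form $S5$ \cite{Makinson1966}. Substitutional accounts of necessity go back to McKinsey \cite{McKinsey1945}, and Brandom \cite{Brandom2008} obtains $S5$ from incompatibility. Kudinov, Shapirovsky, and Shehtman \cite{KSS} characterize $KDB$ and $KTB$ by Hamming distance on infinite sequences. We need countermodels of this kind that depend on only finitely many coordinates, and construct them in Lemma \ref{lem:cube}. Section \ref{sec:fitch} uses Sandqvist's method of representing formulas by atoms \cite{Sandqvist2015}. Bases of multiple-conclusion sequents appear in \cite{BPP}, and simulation bases for axiomatic extensions of intuitionistic logic in \cite{BCP}.

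\section{Classical Base-extension Semantics and Intrinsic Support}
\label{sec:bes}

Fix a countably infinite set $\At$ of atoms. Formulas are built from atoms by $\bot$, $\to$, and $\square$. We put $\neg\phi:=\phi\to\bot$ and $\Dia\phi:=\neg\square\neg\phi$, and define the other connectives classically. A \emph{production rule} has the form $P\Rightarrow q$, with $P\subseteq\At$ finite and $q\in\At$. Until Section \ref{sec:fitch}, a \emph{base} is any set of production rules. We write $\vdash_\B p$ if $p$ belongs to the least set closed under $\B$. A base is \emph{inconsistent} if it derives every atom.

We do not prescribe a clause for $\square$. We only list what any clause must deliver.

\begin{definition}\label{def:support}
A \emph{support relation} is a relation $\Vdash$ between bases and formulas with the following properties:
\begin{enumerate}
\item it obeys the classical clauses
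\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash_\B p & \mbox{iff} & \vdash_\B p\\
\Vdash_\B \bot & \mbox{iff} & \B \mbox{ is inconsistent}\\
\Vdash_\B \phi\to\psi & \mbox{iff} & \mbox{every $\Cb\supseteq\B$ that supports $\phi$ supports $\psi$;}
\end{array}
\]
\item it is monotone: if $\Vdash_\B\phi$ and $\B\subseteq\Cb$, then $\Vdash_\Cb\phi$;
\item the \emph{valid} formulas, those supported by all bases, include the theorems of $K$ and are closed under necessitation.
\end{enumerate}
It is \emph{intrinsic} if, for every permutation $\pi$ of $\At$, $\Vdash_\B\phi$ iff $\Vdash_{\pi\B}\pi\phi$.
\end{definition}

\begin{definition}
Given a support relation, the \emph{logic} of a class of bases is the set of formulas all of whose substitution instances are supported by every base in the class. The \emph{logic of the support relation} is the logic of the class of all bases.
\end{definition}

The logic of a support relation is always a normal modal logic.

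As in \cite{Makinson2014}, support is determined by the maximally-consistent bases. A \emph{valuation} is a proper subset of $\At$, and $X$ is the set of valuations. For $v\in X$, let $\M_v$ be the set of all rules under which $v$ is closed. We write $v\vDash\phi$ for $\Vdash_{\M_v}\phi$.

\begin{lemma}\label{lem:max}
The base $\M_v$ derives exactly the atoms in $v$, and its proper extensions are inconsistent. Moreover, for every support relation:
\begin{enumerate}
\item $v\nvDash\bot$, and $v\vDash\phi\to\psi$ iff $v\nvDash\phi$ or $v\vDash\psi$;
\item $\Vdash_\B\phi$ iff $v\vDash\phi$ for every $v\in X$ with $\B\subseteq\M_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $v$ is closed under $\M_v$, which contains $\Rightarrow p$ for each $p\in v$. A rule outside $\M_v$ has its premisses in $v$ and its conclusion $q$ outside $v$. Since $\M_v$ contains $q\Rightarrow r$ for every $r$, adding that rule gives an inconsistent base. Inconsistent bases support every formula, because $\bot\to\phi$ is valid. This gives (1).

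In (2), the left-to-right direction is monotonicity. Suppose $\nVdash_\B\phi$. Then $\nVdash_\B\neg\neg\phi$, so some consistent $\Cb\supseteq\B$ supports $\neg\phi$. Let $v$ be the set of atoms derived by $\Cb$. Then $\B\subseteq\Cb\subseteq\M_v$, so $v\vDash\neg\phi$.
\qed
\end{proof}

\section{Kripke Semantics and the Modal Cube}
\label{sec:kripke}

The \emph{modal cube} consists of the extensions of $K$ by any of the axioms $D$, $T$, $B$, $4$, and $5$. These correspond to seriality, reflexivity, symmetry, transitivity, and euclideanness. There are fifteen such logics:
\begin{gather*}
K,\ KD,\ KT,\ KB,\ KDB,\ KTB,\ K4,\ KD4,\ S4,\\
K5,\ KD5,\ K45,\ KD45,\ KB5,\ S5.
\end{gather*}
Each is the logic of its finite frames. We use the following standard refinements, obtained by unravelling or by passing to rooted frames \cite{BRV,CZ}. A cluster is \emph{degenerate} if it is a single irreflexive point.
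\begin{itemize}
\item $K$ is the logic of the finite trees in which each node sees just its children. Adding loops at the leaves gives $KD$, and adding loops everywhere gives $KT$.
\item $KD4$ is the logic of the finite transitive trees of clusters with non-degenerate leaves. If all clusters are non-degenerate, we get $S4$.
\item $KD5$ is the logic of the frames made of a finite non-degenerate cluster $C$ and an irreflexive root that sees a non-empty $C_0\subseteq C$. Requiring $C_0=C$ gives $KD45$, and omitting the root gives $S5$.
\end{itemize}

We use Kripke models to construct support relations and compute their logics. Let $W$ be $X$ or $\mathcal P(\At)$, and let $S$ be a relation on $W$ that is invariant under permutations of $\At$. Regard $(W,S)$ as a model in which $p$ is true at $v$ iff $p\in v$. A finite frame is a \emph{definable image} of $(W,S)$ if some generated subframe maps onto it by a bounded morphism, each fibre of which is defined in that subframe by a formula.

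\begin{lemma}\label{lem:induced}
Suppose that every formula true throughout $X$ is true throughout $W$. Put $\Vdash_\B\phi$ iff $\phi$ is true in $(W,S)$ at every $v\in X$ with $\B\subseteq\M_v$. This is an intrinsic support relation, for which $v\vDash\phi$ iff $\phi$ is true at $v$. Its logic contains the logic of the frame $(W,S)$ and is contained in the logic of every definable image.
\end{lemma}

\begin{proof}
We have $\M_v\subseteq\M_u$ only for $u=v$, so support at $\M_v$ is truth at $v$. The clauses for atoms and $\bot$ hold because the atoms derived by $\B$ form its least closed set. Monotonicity and invariance are immediate, as is the left-to-right half of the clause for $\to$. For the other half, consider the extensions $\M_v$ of $\B$.

The valid formulas are those true throughout $W$. So they contain the logic of the frame and are closed under necessitation. Finally, suppose $\phi$ fails in a model on a definable image. Replace each atom of $\phi$ by a formula defining the preimage of its truth set. The resulting instance fails in $(W,S)$.
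\qed
\end{proof}

We call this the support relation \emph{induced} by $S$. Each $S$ used below is a single, explicitly defined relation, so it is not a further parameter of the semantics.

For $m\geq1$, the conditions `$p_i$ is the first true atom among $p_1,\dots,p_{m-1}$' and `none of these is true' divide the sets of any fixed finite size $k\geq1$ into $m$ non-empty definable parts. We use this whenever we map onto a cluster.

\section{Incompleteness for $K4$}
\label{sec:K4}

A maximally-consistent base cannot tell apart two atoms that it derives, or two that it does not derive. Write $\phi^{pq}$ for the result of exchanging $p$ and $q$ in $\phi$.

\begin{lemma}\label{lem:interchange}
Every intrinsic support relation validates the \emph{interchange formulas} $(p\leftrightarrow q)\to(\phi\leftrightarrow\phi^{pq})$, where $p$ and $q$ are atoms.
\end{lemma}

\begin{proof}
If $v\vDash p\leftrightarrow q$, then exchanging $p$ and $q$ fixes $\M_v$. Apply invariance and Lemma \ref{lem:max}.
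\qed
\end{proof}

\begin{theorem}\label{thm:collapse}
Take an intrinsic support relation over production rules and any class of bases. If the set of formulas supported throughout the class is closed under substitution, then it contains $p\to\square p$.
\end{theorem}

\begin{proof}
Substitute $\top$ for $q$ in $(p\leftrightarrow q)\to(\square p\leftrightarrow\square q)$ and use $\square\top$.
\qed
\end{proof}

This is why we pass to schemes. For $K4$, even that is not enough. The idea is that interchange forces a cluster with three or more points to treat all atoms alike, and such a cluster has little control over the dead ends that it sees.

\begin{theorem}\label{thm:K4}
For no intrinsic support relation over production rules is $K4$ the logic of a class of bases.
\end{theorem}

\begin{proof}
Let $\ell:=\Dia\top$, and let $e_1,e_2,e_3$ be the mutually exclusive formulas $p\wedge q$, $p\wedge\neg q$, and $\neg p$. Define
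\begin{align*}
\theta&:=\ell\to\big(\Dia\neg\ell\wedge\Dia(\ell\wedge e_1)\wedge\Dia(\ell\wedge e_2)\wedge\Dia(\ell\wedge e_3)\big),\\
\beta_j&:=\ell\wedge\theta\wedge\square\theta\wedge\square(\neg\ell\to e_j),\\
\chi&:=\neg(\Dia\beta_1\wedge\Dia\beta_2\wedge\Dia\beta_3).
\end{align*}
Then $\chi\notin K4$. To see this, take a transitive model whose root sees three incomparable clusters, each with one point for each $e_i$. Let the $j$th cluster see one further point, a dead end satisfying $e_j$.

Let $\Theta$ be the closure under modus ponens of $K4$ and the formulas $\square^n\iota$, for $n\geq0$ and $\iota$ an interchange formula. It is closed under necessitation. If the logic of a class of bases contains $K4$, then $\Theta$ is supported throughout the class, by Lemma \ref{lem:interchange}. It therefore suffices to show that every instance of $\chi$ lies in $\Theta$.

We work in the canonical model of $\Theta$, whose points are the maximal $\Theta$-consistent sets. Its relation is transitive. Suppose an instance of $\chi$ fails there, and keep the names $e_i$, $\theta$, $\beta_j$ for the corresponding instances. A dead end is determined by its atoms. So there is at most one dead end $d_1$ containing every atom, and at most one, $d_0$, containing none. We show that any point $x$ containing $\beta_j$ sees $d_0$ or $d_1$. Each of the three exclusive formulas $e_j$ then belongs to one of these two points, which is a contradiction.

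\emph{Step 1: finding a cluster.} We use a maximal-point argument, as in \cite{Fine1974}. Let $Y$ be the set of successors of $x$ that contain $\ell$. For $y\in Y$, let $Y_y\subseteq Y$ be the set of successors of $y$ that contain $\ell$. These sets are non-empty, by $\theta$, and closed in the Stone topology. If $z\in Y_y$, then $Y_z\subseteq Y_y$. By compactness, a chain of sets $Y_y$ has a common point $z$, and so has the lower bound $Y_z$. Zorn's lemma gives a minimal such set $C$, and $Y_z=C$ for all $z\in C$.

By $\theta$, the set $C$ has at least three points. They see one another, so they have the same successors and the same boxed formulas. Distinct points of $C$ therefore contain distinct sets of atoms.

\emph{Step 2: the cluster treats all atoms alike.} Let $\Delta$ be the set of $\psi$ such that $\Dia\psi$ belongs to the points of $C$. Write $p\sim q$ if $\Delta$ is closed under $\psi\mapsto\psi^{pq}$. This is an equivalence relation, since $(p\,r)=(p\,q)(q\,r)(p\,q)$ for distinct $p,q,r$. By interchange, $p\sim q$ whenever some point of $C$ contains both or neither.

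Suppose $p\not\sim q$. Then each point of $C$ contains exactly one of them, and its atoms form precisely the $\sim$-class of that one. This allows only two points in $C$. Hence $\Delta$ is closed under all transpositions and so, formulas being finite, under all renamings.

\emph{Step 3: the dead ends.} By $\theta$, the points of $C$ see some dead end $d$. Suppose $d$ contains infinitely many atoms. By Step 2, $\Delta$ contains $\neg\ell\wedge\bigwedge F$ for every finite $F\subseteq\At$. By compactness, the points of $C$ see $d_1$. Otherwise $d$ contains infinitely many negated atoms, and in the same way they see $d_0$. By transitivity, $x$ sees $d_0$ or $d_1$.
\qed
\end{proof}

\section{Finitary Necessity}
\label{sec:finitary}

Support for a $\square$-free formula rests on finitely many rules, with one qualification. The clause for $\bot$ mentions all atoms, so that no finite base supports even $\neg p$. The qualification disappears once some atom is assumed false. We now ask the same of modal formulas.

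\begin{definition}
A support relation is \emph{finitary} if, whenever $\Vdash_\B\phi$ and $q$ is an atom, some finite subset of $\B$ supports $\neg q\to\phi$.
\end{definition}

For finite $F\subseteq\At$, the \emph{trace} of $v$ on $F$ is $v\cap F$. For $y\subseteq F$, let $\delta^F_y$ be the conjunction of literals saying that the trace on $F$ is $y$.

\begin{lemma}\label{lem:local}
An intrinsic support relation is finitary iff, for each $\phi$, whether $v\vDash\phi$ depends only on the trace of $v$ on the set $F$ of atoms of $\phi$.
\end{lemma}

\begin{proof}
The right-to-left direction follows from Lemma \ref{lem:max} and propositional compactness, reading rules as implications.

For the converse, suppose $v\vDash\phi$ and $v'\vDash\neg\phi$, where $v$ and $v'$ agree on $F$. Choose $q\notin v$ and a finite $\B_0\subseteq\M_v$ that supports $\neg q\to\phi$. Let $G$ consist of $F$, $q$, and the atoms of $\B_0$. Any set $u$ that agrees with $v$ on $G$ omits $q$ and is closed under $\B_0$, so $u\vDash\phi$. In the same way we get a finite $G'\supseteq F$ for $v'$ and $\neg\phi$. After applying to $v'$ and $G'$ a permutation that fixes each atom of $F$, we may assume $G\cap G'=F$. Some $u$ then agrees with $v$ on $G$ and with $v'$ on $G'$, a contradiction.
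\qed
\end{proof}

For $x,y\subseteq F$, the \emph{profile} of $(x,y)$ on $F$ is
\[
\big(\,|x\cap y|,\ |x\setminus y|,\ |y\setminus x|,\ |F\setminus(x\cup y)|\,\big).
\]
It counts the atoms that are kept, retracted, added, and left out in passing from $x$ to $y$. We allow $F=\At$ here, and order quadruples coordinatewise.

\begin{definition}
A \emph{budget} is a quadruple $(a,b,c,d)\in(\mathbb N\cup\{\infty\})^4$ with $a+b=c+d=\infty$. For a finite set $E$ of budgets and $v,u\subseteq\At$, put $v\,S_E\,u$ iff the profile of $(v,u)$ on $\At$ is at most some member of $E$.
\end{definition}

\begin{theorem}[Classification]\label{thm:class}
The finitary intrinsic support relations over production rules are exactly those induced by the relations $S_E$.
\end{theorem}

\begin{proof}
First fix $E$, and let $F$ be finite and $y\subseteq F$. We claim that
\begin{equation}\label{eq:trace}
\begin{array}{c}
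\mbox{$v$ has an $S_E$-successor with trace $y$ on $F$ iff}\\
\mbox{the profile of $(v\cap F,y)$ on $F$ is at most some member of $E$.}
\end{array}
\end{equation}
Necessity is clear. Given a suitable budget $(a,b,c,d)$, extend $y$ outside $F$ as follows. Keep the atoms of $v$ if $a=\infty$, and otherwise retract them. Add the atoms outside $v$ if $c=\infty$, and otherwise leave them out. This proves the claim.

By induction using (\ref{eq:trace}), the truth of a formula depends only on the trace on its atoms. So Lemma \ref{lem:induced} applies, and the induced relation is finitary by Lemma \ref{lem:local}.

Conversely, take a finitary intrinsic support relation. By Lemma \ref{lem:local} and invariance, whether $v\vDash\Dia\delta^F_y$ depends only on the profile of $(v\cap F,y)$ on $F$. Let $\Pi\subseteq\mathbb N^4$ be the set of profiles for which it holds. For $p\notin F$, the formula
\[
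\Dia\delta^F_y\leftrightarrow\big(\Dia(\delta^F_y\wedge p)\vee\Dia(\delta^F_y\wedge\neg p)\big)
\]
is a theorem of $K$. Evaluate it once with $p$ true and once with $p$ false. Writing $\mathbf e_i$ for the unit vectors, we get
\begin{equation}\label{eq:split}
\begin{split}
\mathbf n\in\Pi\ &\mbox{ iff }\ \mathbf n+\mathbf e_1\in\Pi\mbox{ or }\mathbf n+\mathbf e_2\in\Pi\\
&\mbox{ iff }\ \mathbf n+\mathbf e_3\in\Pi\mbox{ or }\mathbf n+\mathbf e_4\in\Pi.
\end{split}
\end{equation}
In particular, $\Pi$ is downward closed. By Dickson's lemma, its complement has finitely many minimal elements. Let $k\geq1$ exceed all their coordinates. Membership in $\Pi$ is then unchanged when coordinates above $k$ are lowered to $k$.

Let $E$ consist of the maximal elements of $\Pi\cap\{0,\dots,k\}^4$, with each entry $k$ replaced by $\infty$. Then $\Pi$ is the set of finite quadruples below members of $E$. By (\ref{eq:split}) and maximality, each member of $E$ is a budget.

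By (\ref{eq:trace}), the given relation and the one induced by $S_E$ agree on the formulas $\Dia\delta^F_y$ at every valuation. They agree on all formulas by induction. Indeed, if they agree on $\psi$, then in both $\neg\psi$ is validly equivalent to the same disjunction of formulas $\delta^F_y$. So in both $\neg\square\psi$ is equivalent to the disjunction of the corresponding $\Dia\delta^F_y$. Lemma \ref{lem:max} extends the agreement to all bases.
\qed
\end{proof}

There are thus only countably many such semantics, and by (\ref{eq:trace}) validity is decidable in each. We turn to their logics, starting with the restrictions.

\begin{lemma}\label{lem:negative}
Let $L$ be the logic of a finitary intrinsic support relation. Then $L$ contains $\square\bot$ or $\Dia\top$, $L\nsubseteq S4$, and $L\neq KD5$.
\end{lemma}

\begin{proof}
Let the relation be induced by $S=S_E$, and write $\bar v$ for $\At\setminus v$. If $E$ is empty, then $\square\bot\in L$ and we are done. So let $E$ be non-empty. Each budget falls under at least one of four cases:
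\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
a=d=\infty: & \mbox{every $v$ sees $v$;} & b=d=\infty: & \mbox{every $v$ sees $\emptyset$;}\\
b=c=\infty: & \mbox{every $v$ sees $\bar v$;} & a=c=\infty: & \mbox{every $v$ sees $\At$.}
\end{array}
\]
Hence $\Dia\top\in L$.

Next we show that $L$ contains $\Dia\square p\to\square\Dia p$ or $p\to\square\Dia\Dia\Dia p$, neither of which is in $S4$. If some budget falls under the right-hand column, all points have a common successor, which gives the first formula. Otherwise each budget has the form $(\infty,b,c,\infty)$ or $(a,\infty,\infty,d)$.

Suppose all have the first form, and let $v$ see $u$ and $u'$. Let $t$ differ from $v$ exactly on $(v\triangle u)\cup(v\triangle u')$. Then $u\setminus t\subseteq v\setminus u'$ and $t\setminus u\subseteq u'\setminus v$, so $u\,S\,t$. Likewise $u'\,S\,t$, and again we have the first formula.

Suppose instead that some budget has the second form, and let $v\,S\,u$. If this holds by a budget of the first form, then $u\,S\,\bar u\,S\,\bar v\,S\,v$. If it holds by one of the second form, then $u\,S\,v\,S\,\bar v\,S\,v$. This gives the second formula.

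Finally, suppose $L=KD5$. Then $S$ is euclidean. For if $v$ sees $u$ and $u'$ but $u$ does not see $u'$, then the profile of $(u,u')$ already violates every budget on some finite $F$, and axiom $5$ fails at $v$ for $\delta^F_{u'\cap F}$. In particular, every point in the range of $S$ is reflexive. As $T\notin L$, no budget falls under the left-hand column. So each has the form $(a,\infty,c,\infty)$ with $a,c$ finite, or $(\infty,b,\infty,d)$ with $b,d$ finite.

It follows that all points have a common successor. By euclideanness, it sees the whole range, and so any two points of the range are related. Let $u$ be in the range and let $v$ be arbitrary. The set $u$ is finite or cofinite. If it is finite, choose $u'$ of the same size with $u'\cap u=v\cap u$. By invariance $u'$ is in the range, so $u'\,S\,u$, necessarily by a budget $(a,\infty,c,\infty)$. The profile of $(v,u)$ has the same first and third entries as that of $(u',u)$, so $v\,S\,u$. The cofinite case is dual. Thus every point sees the whole range, $S$ is transitive, and $4\in L$, a contradiction.
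\qed
\end{proof}

For $KDB$ and $KTB$ we must map part of a \emph{finite} hypercube onto a given tree. We do so at random, as in the usual proof of extension axioms \cite{Fagin1976}.

\begin{lemma}\label{lem:cube}
Let $H$ be a finite undirected tree with at least two vertices, $r$ a vertex, and $n\geq1$. For every sufficiently large finite set $I$, there is a map $f$ from the subsets of $I$ of size at most $n$ to $H$ such that $f(\emptyset)=r$ and, whenever $|x|<n$, the vertices $f(x\triangle\{i\})$ for $i\in I$ are exactly the neighbours of $f(x)$.
\end{lemma}

\begin{proof}
In $H$, a non-empty set of vertices that pairwise have a common neighbour has a common neighbour. This is clear for a single vertex. Otherwise, let $m$ be the common neighbour of distinct members $a$ and $b$. If a third member were not adjacent to $m$, its paths of length two to $a$ and $b$ would join $a$ to $b$ while avoiding $m$, which is impossible in a tree.

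Put $f(\emptyset)=r$. In order of increasing $|y|$, choose $f(y)$ uniformly among the common neighbours of the vertices $f(y\setminus\{j\})$, $j\in y$, using an independent random seed for each $y$. There is such a neighbour, because $f(y\setminus\{j\})$ and $f(y\setminus\{j'\})$ are both adjacent to $f(y\setminus\{j,j'\})$. It remains to show that, with positive probability, all the required neighbours are attained.

Fix $x$ with $|x|<n$ and condition on the seeds at the subsets of $x$. Let $t$ be a neighbour of $s=f(x)$. Define $g:H\to H$ by exchanging $s$ and $t$ and moving every other vertex one step towards the edge $st$. Then $g$ preserves adjacency and sends each vertex to a neighbour.

For $i\notin x$, consider the event that $f(z\cup\{i\})=g(f(z))$ for all $z\subseteq x$. If this holds for the proper subsets of $z$, then $g(f(z))$ is a permitted value for $f(z\cup\{i\})$. So the event has probability at least $\varepsilon=|H|^{-2^n}$. It implies $f(x\cup\{i\})=t$. For distinct $i$, these events depend on disjoint sets of the remaining seeds, and so are independent.

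The probability that some neighbour of some $f(x)$ is missed is therefore at most $(|I|+1)^n\,|H|\,(1-\varepsilon)^{|I|-n}$. This is below $1$ for large $I$.
\qed
\end{proof}

\begin{theorem}\label{thm:four}
A logic of the modal cube is the logic of a finitary intrinsic support relation over production rules iff it is $KDB$, $KTB$, $KD45$, or $S5$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:negative} excludes the other eleven. For these four, use the following relations:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\mbox{Logic} & \mbox{Budgets} & v\,S\,u \mbox{ iff}\\ \hline
S5 & (\infty,\infty,\infty,\infty) & \mbox{always}\\
KD45 & (1,\infty,0,\infty),\ (0,\infty,1,\infty) & |u|\leq1\\
KTB & (\infty,1,0,\infty),\ (\infty,0,1,\infty) & \mbox{$v,u$ differ on at most one atom}\\
KDB & (1,\infty,\infty,0),\ (0,\infty,\infty,1) & \mbox{$v,u$ agree on at most one atom}
\end{array}
\]
Each is a frame for the logic named. The first has every finite non-degenerate cluster as a definable image. In the second, the subframe generated by $\{p,q\}$ consists of that root, defined by $p\wedge q$, and the cluster of sets of size at most one. It maps definably onto each of the $KD45$-frames of Section \ref{sec:kripke}. Lemma \ref{lem:induced} settles these two cases.

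Now let $\phi$ be a non-theorem of $KTB$ or $KDB$, of modal depth at most $n$, where $n\geq1$. It fails at a point $r$ of a finite symmetric model $G$ that is reflexive or serial, respectively. Let $H$ be the tree of walks from $r$ of length at most $n$, and let $h$ send a walk to its endpoint. For a walk of length below $n$, the map $h$ sends its neighbours onto the successors of its endpoint. Take $f$ from Lemma \ref{lem:cube}, starting at the trivial walk. The walk $f(x)$ has length at most $|x|$. So, for $|x|<n$, the points $hf(x\triangle\{i\})$ are exactly the successors of $hf(x)$.

We code the sets $x$ by traces on $F=\{p_1,\dots,p_m\}$, where $m>2n$ is large.
\begin{itemize}
\item For $KTB$, let $I=\{1,\dots,m\}$ and $c(x)=\{p_i:i\in x\}$.
\item For $KDB$, let $I=\{0,\dots,m\}$. Let $c(x)$ be $\{p_i:i\in x,\ i\neq0\}$ if $|x|$ is even, and the complement of this set in $F$ if $|x|$ is odd.
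\end{itemize}
In both cases $c$ is injective on sets of size at most $n$. If $v$ has trace $c(x)$, then the traces of its successors are exactly the sets $c(x\triangle\{i\})$ for $i\in I$, together with $c(x)$ itself in the case of $KTB$.

Let $\sigma(q)$ be the disjunction of the $\delta^F_{c(x)}$ such that $|x|\leq n$ and $q$ is true at $hf(x)$. By induction on $\psi$, if $v$ has trace $c(x)$ and $\psi$ has depth at most $n-|x|$, then $\sigma\psi$ is true at $v$ iff $\psi$ is true at $hf(x)$. The extra trace in the case of $KTB$ is covered by the reflexivity of $G$. Hence $\sigma\phi$ fails at every set disjoint from $F$.
\qed
\end{proof}

Three of these semantics have clauses that mention no base other than $\B$. Let $\phi^Z$ result from replacing each atom $p\in Z$ by $\neg p$ throughout $\phi$. The map $v\mapsto v\triangle Z$ preserves the relations for $S5$, $KTB$, and $KDB$, so $\phi^Z$ is true at $v$ iff $\phi$ is true at $v\triangle Z$. Therefore
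\[
\Vdash_\B\square\phi\quad\mbox{iff}\quad\Vdash_\B\phi^Z\mbox{ for every admissible }Z.
\]
For $S5$, every $Z$ is admissible. For $KTB$, the admissible sets contain at most one atom, and for $KDB$ they omit at most one.

\section{The Remaining Logics of the Cube}
\label{sec:rest}

A clause that is not finitary can depend on the number of atoms that a base derives. Such clauses are artificial as explanations of necessity. They show, however, that Theorem \ref{thm:K4} extends to no other logic of the cube.

\begin{theorem}\label{thm:fourteen}
A logic of the modal cube is the logic of an intrinsic support relation over production rules iff it is not $K4$.
\end{theorem}

\begin{proof}
Given Theorems \ref{thm:K4} and \ref{thm:four}, ten logics remain. For each, we define an invariant relation $S$ on $X$ and apply Lemma \ref{lem:induced}.

\emph{$K$, $KD$, and $KT$.} List the finite trees for the logic, as described in Section \ref{sec:kripke}. Give the nodes $x$ of all these trees distinct positive integers $k(x)$ that decrease from parent to child. If $|v|=k(x)$, let $v$ see its subsets of size $k(y)$ for each $y$ seen from $x$. Let every other valuation see only itself. This relation is serial or reflexive when required.

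A set whose size is the number of a root generates a finite subframe, all subsets of which are definable. Sending the sets of size $k(x)$ to $x$ is a bounded morphism from this subframe onto the tree.

\emph{$KD4$ and $S4$.} List the finite trees of clusters for the logic. By duplicating subtrees, we may assume that each degenerate cluster has at least two children. Number the clusters as before. If $|v|=k(x)$, now let $v$ see \emph{all} sets of size $k(y)$ for each cluster $y$ seen from $x$. Again, every other valuation sees only itself. This relation is transitive and serial, and is reflexive in the case of $S4$.

The sets whose sizes belong to one tree form a generated subframe. We show that, for each cluster $x$, the sets of size $k(x)$ are definable in it. Let $m(x)$ be the largest $k(y)$ with $y$ seen from $x$. The formula $\Dia(p_1\wedge\dots\wedge p_j)$ holds at a set of size $k(x)$ iff $m(x)\geq j$. So some formula $\mu_j$ expresses $m(x)=j$.

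If $x$ is non-degenerate, then $m(x)=k(x)$. Otherwise $m(x)$ is the number of a child of $x$. So two clusters share a value of $m$ only when one is a degenerate $x$ and the other is a child $y$ of $x$. In that case, take another child $y'$ of $x$. Then $\Dia\mu_{m(y')}$ holds at the sets for $x$ and fails at those for $y$, because $m(y')$ is the number of a cluster in the subtree at $y'$. This proves definability. Dividing the sets of size $k(x)$ among the points of $x$ exhibits the tree as a definable image.

\emph{$KD5$.} Let the sets of size at most one see all singletons, and let every other valuation see its singleton subsets. This relation is serial and euclidean. Given $C_0\subseteq C$ as in Section \ref{sec:kripke}, choose a finite $w$ with $|w|>|C_0|$. It generates the subframe consisting of $w$ and all singletons, each point of which is definable. Send $w$ to the root and its singleton subsets onto $C_0$. Send the other singletons onto $C$, all but finitely many to the same point. This is a bounded morphism with definable fibres.

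\emph{$K5$, $K45$, $KB5$, and $KB$.} A rooted frame for one of these logics is serial or is a single dead end. So they are the intersections of $KD5$, $KD45$, $S5$, and $KDB$, respectively, with the logic of a dead end.

Take the relation used for the serial logic. In the first three cases, restrict it to the finite sets. In the last, restrict it to the sets that are infinite and have infinite complement. Make all other valuations dead ends. The result is a frame for the required logic, and has a dead end as a definable image. In the first three cases, the definable images found above are still available. In the last, the sets retained are closed under successors and realize every finite trace, so the refutations from Theorem \ref{thm:four} survive.
\qed
\end{proof}

\section{Soundness and Completeness with Strict Subproofs}
\label{sec:fitch}

To escape Lemma \ref{lem:interchange}, a base must be able to distinguish two atoms that it derives. Strict subproofs \cite{Fitch1952} allow this: what has been derived outside such a subproof is available inside only if a rule says so.

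\begin{definition}
Let $P,Q$ range over finite sets of atoms. A \emph{Fitch base} is any set of \emph{local rules} $P\Rightarrow Q$, \emph{standing rules} $P\Rrightarrow Q$, \emph{import rules} $p\searrow q$, and \emph{export rules} $q\nearrow p$.
\end{definition}

Standing rules may be used anywhere, and local rules only outside strict subproofs. The rule $p\searrow q$ lets us write $q$ inside a subproof when we have $p$ outside. The rule $q\nearrow p$ lets us write $p$ outside when we have reached $q$ inside. No rule contains a connective or a label.

\begin{definition}
A relation between finite sets of atoms is \emph{closed} if it contains each $p\vdash p$ and is closed under weakening on both sides and cut. Let $\vdash^s_\B$ be the least closed relation that contains the standing rules of $\B$ and satisfies, for $n\geq0$,
\begin{quote}
(Sub)\quad if $q_1,\dots,q_n\vdash^s_\B q$, and $\B$ contains $q\nearrow p$ and each $p_i\searrow q_i$, then $p_1,\dots,p_n\vdash^s_\B p$.
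\end{quote}
Let $\vdash_\B$ be the least closed relation containing $\vdash^s_\B$ and the local rules of $\B$. The \emph{inner base} $\B^\circ$ consists of the non-local rules of $\B$, together with the local rule $\Rightarrow q$ whenever $p\searrow q$ is in $\B$ and $\vdash_\B p$.
\end{definition}

Thus $\B^\circ$ is what is available on opening a strict subproof. In this section, `base' means Fitch base. As before, a base is inconsistent if it derives every atom.

\begin{definition}\label{def:fitch}
Support is given by the three classical clauses of Definition \ref{def:support} and
\[
\Vdash_\B\square\phi\quad\mbox{iff}\quad\mbox{every consistent $\Cb\supseteq\B$ has a consistent extension $\Db$ with $\Vdash_{\Db^\circ}\phi$.}
\]
\end{definition}

We first record how local rules behave, and then check the laws of $K$.

\begin{lemma}\label{lem:deduction}
\begin{enumerate}
\item If $p$ is derivable after adding to $\B$ the local rules $\Rightarrow q$ for $q\in U$, then $U_0\vdash_\B p$ for some finite $U_0\subseteq U$.
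\item If $\nvdash_\B p$, then $\B\cup\{p\Rightarrow\emptyset\}$ is consistent, and none of its consistent extensions derives $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Local rules do not affect $\vdash^s$. So a derivation is a tree of weakenings and cuts whose leaves are added rules or sequents derivable in $\B$. For (1), put the finitely many $q$ used on the left of every sequent. For (2), put $p$ on the right of every sequent, which shows that the enlarged base still does not derive $p$. An extension that derives $p$ derives the empty sequent, and hence every atom.
\qed
\end{proof}

\begin{lemma}\label{lem:K}
Definition \ref{def:fitch} gives an intrinsic support relation over Fitch bases.
\end{lemma}

\begin{proof}
Invariance and monotonicity are immediate, and a routine induction shows that inconsistent bases support everything. We next prove:
\begin{quote}
if $\nVdash_\B\phi$, then some consistent $\Cb\supseteq\B$ has no consistent extension that supports $\phi$.
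\end{quote}
For atoms, use Lemma \ref{lem:deduction}(2). For $\bot$, take $\Cb=\B$. For $\psi\to\chi$, pass to an extension that supports $\psi$ but not $\chi$, and apply the induction hypothesis to $\chi$. For $\square\psi$, take a base $\Cb$ witnessing the failure of the clause.

The base $\Cb$ so obtained supports $\neg\phi$, so $\nVdash_\B\neg\neg\phi$. Hence $\neg\neg\phi\to\phi$ is valid. The two usual implicational axioms, and modus ponens, follow from the clause for $\to$ and monotonicity. So all classical tautologies are valid.

Suppose $\B$ supports $\square(\phi\to\psi)$ and $\square\phi$, and let $\Cb\supseteq\B$ be consistent. Applying the clause twice gives consistent bases $\Cb\subseteq\Db_1\subseteq\Db_2$ such that $\Db_1^\circ$ supports $\phi\to\psi$ and $\Db_2^\circ$ supports $\phi$. Since $\Db_1^\circ\subseteq\Db_2^\circ$, the latter supports $\psi$. So axiom $K$ is valid. For necessitation, take $\Db=\Cb$ in the clause.
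\qed
\end{proof}

An atom can be made to behave like a formula by a finite pattern of rules.

\begin{definition}\label{def:names}
The relation `the atom $x$ \emph{names} $\phi$ in $\B$' is defined as follows:
\begin{itemize}
\item each atom names itself;
\item $x$ names $\bot$ if $\B$ contains $x\Rrightarrow\emptyset$;
\item $x$ names $\phi\to\psi$ if, for some $y$ naming $\phi$ and $z$ naming $\psi$, $\B$ contains the three rules $(x,y\Rrightarrow z)$, $(z\Rrightarrow x)$, and $(\Rrightarrow x,y)$;
\item $x$ names $\square\phi$ if, for some $y$ naming $\phi$, $\B$ contains $x\searrow y$ and $y\nearrow x$.
\end{itemize}
For a set $\gamma$ of formulas, $\B$ is a \emph{$\gamma$-base} if each substitution instance of a member of $\gamma$ has a name $x$ such that $\B$ contains $\Rrightarrow x$.
\end{definition}

Every base is a $\gamma$-base for $\gamma=\emptyset$. Only non-local rules are involved, so names, and the property of being a $\gamma$-base, pass to extensions and to inner bases.

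\begin{lemma}\label{lem:names}
If $x$ names $\phi$ in $\B$, then $\Vdash_\B\phi$ iff $\vdash_\B x$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all bases at once. Atoms and $\bot$ are immediate.

Let $x$ name $\phi\to\psi$ by way of $y$ and $z$. If $\vdash_\B x$, then each extension that derives $y$ derives $z$, so $\Vdash_\B\phi\to\psi$. Conversely, if $\Vdash_\B\phi\to\psi$, then $\B\cup\{\Rightarrow y\}$ derives $z$. So $y\vdash_\B z$, by Lemma \ref{lem:deduction}(1). Cuts with $z\Rrightarrow x$ and $\Rrightarrow x,y$ give $\vdash_\B x$.

Let $x$ name $\square\phi$ by way of $y$. If $\vdash_\B x$, then $\Cb^\circ$ derives $y$, and so supports $\phi$, for every $\Cb\supseteq\B$. Hence $\Vdash_\B\square\phi$.

Conversely, suppose $\Vdash_\B\square\phi$ but $\nvdash_\B x$. By Lemma \ref{lem:deduction}(2) and the clause for $\square$, there is a $\Db\supseteq\B$ that does not derive $x$ and whose inner base supports $\phi$. Then $\Db^\circ$ derives $y$. Apply Lemma \ref{lem:deduction}(1) to the non-local part of $\Db$. We get $q_1,\dots,q_n\vdash^s_\Db y$, where $\Db$ contains $p_i\searrow q_i$ and derives $p_i$. By (Sub) and cut, $\Db$ derives $x$, a contradiction.
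\qed
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:all}
Let $\gamma$ be any set of formulas, and $L$ the least normal modal logic containing it. The following hold for the support relation of Definition \ref{def:fitch}:
\begin{enumerate}
\item $\phi\in L$ iff every $\gamma$-base supports $\phi$. In particular, the valid formulas are exactly the theorems of $K$.
\item If infinitely many atoms do not occur in $\Gamma$, then $\phi$ follows from $\Gamma\cup L$ by modus ponens iff every $\gamma$-base that supports all of $\Gamma$ supports $\phi$.
\item The normal modal logics are exactly the logics of single bases without local rules.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:K} and \ref{lem:names}, the formulas supported by all $\gamma$-bases include $K$ and all instances of $\gamma$. They are closed under modus ponens. They are closed under necessitation because $\Db^\circ$ is a $\gamma$-base whenever $\Db$ extends one. This gives the left-to-right directions of (1) and (2).

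For the converse of (2), choose a bijection $\sigma$ from atoms to formulas that fixes the atoms of $\Gamma\cup\{\phi\}$. We also write $\sigma$ for the substitution it determines, and $\psi^\flat$ for the atom that it sends to $\psi$. Let $\Nb$ consist of:
\begin{itemize}
\item the rule $\bot^\flat\Rrightarrow\emptyset$;
\item for all $\psi,\chi$, the three rules for implication in Definition \ref{def:names}, with $x=(\psi\to\chi)^\flat$, $y=\psi^\flat$, and $z=\chi^\flat$;
\item for all $\psi$, the rules $(\square\psi)^\flat\searrow\psi^\flat$ and $\psi^\flat\nearrow(\square\psi)^\flat$;
\item the rule $\Rrightarrow\alpha^\flat$ for each instance $\alpha$ of a member of $\gamma$.
\end{itemize}
By induction, $(\sigma\psi)^\flat$ names $\psi$ in $\Nb$, for every $\psi$. Since $\sigma$ sends instances of $\gamma$ to instances of $\gamma$, $\Nb$ is a $\gamma$-base.

Let $\Nb_\Gamma$ add the local rules $\Rightarrow\psi^\flat$ for $\psi\in\Gamma$. By Lemma \ref{lem:names}, it supports $\Gamma$. By hypothesis it supports $\phi$, and so it derives $\phi^\flat$. Now read a sequent $P\vdash Q$ as the formula $\bigwedge\sigma P\to\bigvee\sigma Q$. The standing rules become theorems of $L$, and (Sub) becomes the step from $\bigwedge_i\psi_i\to\psi$ to $\bigwedge_i\square\psi_i\to\square\psi$. So every sequent of $\vdash^s_{\Nb_\Gamma}$ becomes a theorem of $L$, and every sequent of $\vdash_{\Nb_\Gamma}$ follows from $\Gamma\cup L$ by modus ponens. In particular, $\phi$ does. This proves (2), and (1) is the case $\Gamma=\emptyset$.

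For (3), the logic of $\Nb$ contains $L$, by (1). Suppose $\psi$ is in that logic, and let $\psi'$ result from replacing each atom $p$ of $\psi$ by $p^\flat$. Then $\Nb$ supports $\psi'$, and $\sigma\psi'=\psi$. So $\Nb$ derives $\psi^\flat$, and $\psi\in L$ as above.

Conversely, let $\B$ have no local rules. Then $\B\subseteq\Db^\circ$ for all $\Db\supseteq\B$, so the formulas supported by $\B$ are closed under necessitation. By Lemma \ref{lem:K}, its logic is normal.
\qed
\end{proof}

Some restriction on $\Gamma$ in (2) is needed even for classical logic, since a base that supports every atom supports $\bot$.

Multiple conclusions alone would not give this theorem. Suppose only local rules are allowed, and let $\M_v$ consist of those that are classically true at $v$. Its proper extensions derive the empty sequent. Every consistent base lies in some $\M_v$, by the completeness of weakening and cut for atomic sequents \cite{Scott1974}. So Lemmas \ref{lem:max} and \ref{lem:interchange} still hold, and with them Theorems \ref{thm:collapse} and \ref{thm:K4}.

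\section{Conclusion}

We have determined which logics of the modal cube can be obtained, as sets of valid schemes, from bases of production rules alone. All but $K4$ can, and exactly $KDB$, $KTB$, $KD45$, and $S5$ can if support is finitary. For $K4$, some structure beyond these bases is therefore indispensable under the assumptions of Definition \ref{def:support}. That structure need not be an accessibility relation: with atomic rules for multiple conclusions and strict subproofs, one clause for $\square$ serves for every normal modal logic.

Several questions remain. We have not characterized the logics of intrinsic support relations outside the cube, nor axiomatized the logics of all the relations $S_E$. Also, our $\gamma$-bases spell out the instances of the axioms by atomic rules, and are in general infinite. It would be good to know for which logics they can be replaced by finitely many structural rules on strict subproofs.

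\end{document}
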